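# On Error Bounds from Small Coordinate Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelson and Philips (2004) showed that a class with small random coordinate projections generalizes well. Their two main results are a symmetrization theorem for random subclasses and an error bound with tails of order $e^{-cnt}$. The second holds the difficulty of their article, and its proof draws on three deep concentration inequalities. We prove it using only Jensen's inequality, Markov's inequality and a quadratic upper bound on the exponential function. The argument gives explicit constants, removes the restriction on $t$, and contains a short proof of Bousquet's inequality. The symmetrization theorem and the resulting generalization principle are also proved in full, by a condensed form of the classical argument.

**Keywords:** Statistical learning theory, error bounds, coordinate projections, local Rademacher averages, concentration

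## 1. Introduction

A learning algorithm sees the empirical mean of a loss function but is judged by its expectation. An error bound must therefore exclude, with high probability, every function that looks good on the sample and is bad on average. Mendelson and Philips (2004), cited below as MP, traced such bounds to the size of the coordinate projections $\{(f(X_1),\dots,f(X_n)) : f\in F\}$ of the loss class $F$, as measured by Rademacher averages.

MP designate two statements as main results. Their Theorem 2.1 extends symmetrization to subclasses that depend on the sample. It leads to their Corollary 2.5, a general bound of order $e^{-cnt^2}$, which they apply to Glivenko-Cantelli classes and the two luckiness frameworks. Their Theorem 3.2 is much deeper. Under a condition on a local Rademacher average, it states that

$$
Pr\Big\{\exists f\in F,\ \frac1n\sum_{i=1}^n f(X_i)\le t,\ \mathbb E_\mu f\ge 2t\Big\}\le Ke^{-cnt} \tag{1.1}
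$$

for $t\ge c_1/n$, where $K$, $c$ and $c_1$ are absolute constants.

The proof of (1.1) in MP starts from a reduction of Mendelson (2002) and the symmetrization theorem. It then invokes an inequality of Boucheron, Lugosi, and Massart (2003), the convex-distance inequality of Talagrand (1995), the contraction principle, and a result of Bartlett, Bousquet, and Mendelson (2005). The last of these rests on the inequality of Talagrand (1996) for empirical processes.

The shortest earlier route we know is to rescale the class and apply that inequality directly (Mendelson, 2002; Bartlett and Mendelson, 2006; see van der Laan, 2026, for a recent account). Nearly all the work then lies in the quoted inequality, which has several proofs besides Talagrand's:

- The entropy method (Ledoux, 1996; Massart, 2000; Rio, 2002; Bousquet, 2002) tensorizes the entropy, derives a modified logarithmic Sobolev inequality, and integrates a differential inequality.
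- Panchenko (2003) uses the convex-distance inequality on the cube, followed by a second concentration theorem for a random variance.
- Samson (2007), whose method is closest to ours, uses infimum-convolution inequalities with specially constructed costs. Gozlan et al. (2017) simplify this through transport duality.

The offset approach to error bounds of Kanade, Rebeschini, and Vaškevičius (2022) relies instead on an exponential Efron-Stein inequality, another product of the entropy method.

We show that none of these tools is needed. One variable can be moved out of the exponential moment of a supremum at the price of a variance term and a slightly larger coefficient on that variable. What remains is a supremum of the same form, so the step can be repeated $n$ times. This gives (1.1) with $K=1$ and $c=1/16$, with no lower bound on $t$.

The elementary ingredients have known sources. The second moment estimate (3.3) is the one behind the variance factor of Rio and Bousquet (see also Boucheron, Lugosi, and Massart, 2013, Chapter 11). The quadratic bound on the exponential is that of Bennett (1962). Carrying arbitrary offsets through an induction is familiar from the contraction principle (Ledoux and Talagrand, 1991). Our exchange of integrals is the one used to tensorize infimum-convolution inequalities (Maurey, 1991; Bobkov and Götze, 1999), and the rescaling to a level set is that of Bartlett and Mendelson (2006). The step we have not found elsewhere is the change of coefficient, which lets the one-variable estimate be iterated directly.

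Section 2 proves Theorem 2.1 and Corollary 2.5 of MP with their original constants. There we only shorten the presentation and claim no new method. As in MP, the argument is the ghost sample and random signs of Vapnik and Chervonenkis (1971) and Giné and Zinn (1984), followed by bounded differences (McDiarmid, 1989). Section 3 contains the new proof of (1.1) and can be read independently.

We use the following notation. $F$ is a class of functions from a probability space $(\Omega,\mu)$ into $[-1,1]$. The samples $\sigma_n=(X_1,\dots,X_n)$ and $\tau_n=(Y_1,\dots,Y_n)$ are independent, each with law $\mu^n$, and $\mu_nf$ and $\mu_n'f$ are the corresponding empirical means. The signs $\varepsilon_i$ are independent, uniform on $\{-1,1\}$, and independent of the samples. A random variable written as a subscript of $\mathbb E$ is integrated with the other variables held fixed. As in MP, the suprema and events that occur are taken to be measurable.

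## 2. Symmetrization

Let $F_n(\sigma_n)$ and $G=F^{\rm sym}_{2n}(\sigma_n,\tau_n)$ be subsets of $F$ determined by the sample and by the double sample, respectively. Suppose that $G$ does not depend on the order of the $2n$ points. The following hypothesis links the two sets.

**Assumption 2.1** *For some $\delta\ge0$ and all $s>0$,*

$$
Pr\{\exists f\in F_n(\sigma_n),\ |\mu_nf-\mu_n'f|\ge s\}\le Pr\{\exists f\in G,\ |\mu_nf-\mu_n'f|\ge s\}+\delta .
$$

For $t>0$, put

$$
D_t=\{\exists f\in F_n(\sigma_n),\ |\mathbb E_\mu f-\mu_nf|\ge t\},\qquad
\beta_t=1-\frac{4}{nt^2}\sup_{f\in F}\operatorname{var}(f).
$$

**Theorem 2.1** (MP, Theorem 2.1) *Under Assumption 2.1, for all $t>0$,*

$$
\beta_t\,Pr(D_t)\le 2\,Pr\Big\{\exists f\in G,\ \Big|\sum_{i=1}^n\varepsilon_if(X_i)\Big|\ge\frac{nt}4\Big\}+\delta .
$$

**Proof.** Fix a sample in $D_t$ and a function $f$ witnessing this event. By Chebyshev's inequality, with probability at least $\beta_t$ over $\tau_n$ we have $|\mu_n'f-\mathbb E_\mu f|\le t/2$, and hence $|\mu_nf-\mu_n'f|\ge t/2$. Integrating over $D_t$ and using Assumption 2.1,

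$$
\begin{aligned}
\beta_t\,Pr(D_t)-\delta&\le Pr\{\exists f\in G,\ |\mu_nf-\mu_n'f|\ge t/2\}\\
&=Pr\Big\{\exists f\in G,\ \Big|\sum_{i=1}^n\varepsilon_if(X_i)-\sum_{i=1}^n\varepsilon_if(Y_i)\Big|\ge\frac{nt}2\Big\}.
\end{aligned}
$$

The equality holds because exchanging $X_i$ and $Y_i$ whenever $\varepsilon_i=-1$ preserves both $G$ and the joint law. On the last event, one of the two sums has absolute value at least $nt/4$. Exchanging the two samples shows that these alternatives have the same probability. ∎

Write $W=\sup_{f\in G}|\sum_{i}\varepsilon_if(X_i)|$, with $W=0$ if $G$ is empty. Let $A_t$ be the set of double samples for which $\mathbb E_\varepsilon W\le nt/8$.

**Corollary 2.2** (MP, Corollary 2.5) *Under Assumption 2.1, for all $t>0$,*

$$
\beta_t\,Pr(D_t)\le 2\big(Pr(A_t^c)+e^{-nt^2/128}\big)+\delta .
$$

**Proof.** Fix a double sample in $A_t$. A function $w$ of one sign whose two values differ by at most 2 satisfies

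$$
\mathbb Ee^{\lambda w}\le e^{\lambda\mathbb Ew}\cosh\lambda\le e^{\lambda\mathbb Ew+\lambda^2/2}.
$$

This applies in each sign to $W$ and to all its partial averages. Integrating the signs one by one gives $\mathbb E_\varepsilon e^{\lambda W}\le e^{\lambda nt/8+n\lambda^2/2}$ for $\lambda>0$. Markov's inequality with $\lambda=t/8$ yields $Pr_\varepsilon\{W\ge nt/4\}\le e^{-nt^2/128}$. Now apply Theorem 2.1. ∎

## 3. Error Bounds

The class $F$ is *star-shaped around* 0 if $\alpha f\in F$ whenever $f\in F$ and $0\le\alpha\le1$. The case $B=1$ of the next result is Theorem 3.2 of MP, with explicit constants and without the requirement $t\ge c_1/n$.

**Theorem 3.1** *Let $F$ be a class of functions into $[-1,1]$ which is star-shaped around 0. Let $B\ge1$, and suppose that $\mathbb E_\mu f^2\le B\,\mathbb E_\mu f$ for all $f\in F$. If $t>0$ and*

$$
\mathbb E\sup_{f\in F,\ \mathbb E_\mu f^2\le Bt}\Big|\sum_{i=1}^n\varepsilon_if(X_i)\Big|\le\frac{nt}{16}, \tag{3.1}
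$$

*then*

$$
Pr\{\exists f\in F,\ \mu_nf\le t,\ \mathbb E_\mu f\ge2t\}\le e^{-nt/(16B)} .
$$

We first bound the exponential moment of a supremum, and then apply the bound to a rescaled part of $F$.

### 3.1 Concentration

Let $H$ be a nonempty, uniformly bounded class of functions on $\Omega$ such that

$$
h\le1,\qquad \mathbb E_\mu h=0,\qquad \mathbb E_\mu h^2\le v\qquad\text{for all }h\in H. \tag{3.2}
$$

Fix $\lambda>0$ and set

$$
\psi=e^\lambda-1-\lambda,\qquad \kappa=\lambda+2\psi .
$$

**Lemma 3.2 (One Coordinate)** *For every bounded family of real numbers $(a_h)_{h\in H}$,*

$$
\log\mathbb E_\mu\exp\sup_{h\in H}(a_h+\lambda h)\le\psi v+\mathbb E_\mu\sup_{h\in H}(a_h+\kappa h).
$$

**Proof.** Raising one $a_h$ by $\eta$ changes each side by at most $\eta$, so we may assume that $\sup_ha_h$ is attained, say at $h_0$. Subtracting a constant from all the $a_h$, we may also assume that $a_h\le a_{h_0}=0$.

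Let $u=\sup_h(a_h/\lambda+h)$. Then $h_0\le u\le1$, so $u^2-h_0^2=(u-h_0)(u+h_0)\le2(u-h_0)$. Taking expectations,

$$
\mathbb E_\mu u^2\le v+2\,\mathbb E_\mu u. \tag{3.3}
$$

The function $(e^y-1-y)/y^2=\int_0^1(1-s)e^{sy}\,ds$ is increasing and $u\le 1$, so $e^{\lambda u}\le1+\lambda u+\psi u^2$. Since $\log y\le y-1$, it follows from (3.3) that

$$
\log\mathbb E_\mu e^{\lambda u}\le\lambda\,\mathbb E_\mu u+\psi\,\mathbb E_\mu u^2\le\psi v+\mathbb E_\mu(\kappa u).
$$

Finally, $\kappa u=\sup_h\big(\tfrac{\kappa}{\lambda}a_h+\kappa h\big)\le\sup_h(a_h+\kappa h)$, because $\kappa\ge\lambda$ and $a_h\le0$. ∎

The same offsets appear on both sides of the lemma. They can therefore hold the contribution of the other $n-1$ coordinates.

**Proposition 3.3 (All Coordinates)** *If $Z=\sup_{h\in H}\sum_{i=1}^nh(X_i)$, then*

$$
\log\mathbb Ee^{\lambda Z}\le n\psi v+\kappa\,\mathbb EZ .
$$

**Proof.** For $0\le k\le n$, define

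$$
M_k=\sup_{h\in H}\Big(\lambda\sum_{i\le k}h(X_i)+\kappa\sum_{i>k}h(X_i)\Big),\qquad
L_k=\log\mathbb E_{X_1,\dots,X_k}e^{M_k}.
$$

Thus $L_k$ depends only on $X_{k+1},\dots,X_n$, and $L_0=\kappa Z$, while $L_n=\log\mathbb Ee^{\lambda Z}$.

Let $1\le k\le n$. Lemma 3.2, with every variable except $X_k$ held fixed, gives

$$
\mathbb E_{X_k}e^{M_k}\le\exp\big(\psi v+\mathbb E_{X_k}M_{k-1}\big).
$$

Divide by $\exp(\psi v+\mathbb E_{X_k}L_{k-1})$, which does not depend on $X_1,\dots,X_k$, and integrate over $X_1,\dots,X_{k-1}$. By Jensen's inequality and the definition of $L_{k-1}$,

$$
\begin{aligned}
\exp\big(L_k-\psi v-\mathbb E_{X_k}L_{k-1}\big)
&\le\mathbb E_{X_1,\dots,X_{k-1}}\exp\mathbb E_{X_k}(M_{k-1}-L_{k-1})\\
&\le\mathbb E_{X_k}\mathbb E_{X_1,\dots,X_{k-1}}e^{M_{k-1}-L_{k-1}}=1 .
\end{aligned}
$$

Hence $\mathbb EL_k\le\psi v+\mathbb EL_{k-1}$. Sum over $k$. ∎

Substituting the values of $\psi$ and $\kappa$, the proposition reads

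$$
\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(nv+2\,\mathbb EZ)(e^\lambda-1-\lambda).
$$

This is the inequality of Bousquet (2002), with the same constants.

### 3.2 Localization

**Proof of Theorem 3.1.** Rescale each function of large expectation so that its expectation is $t$:

$$
F_t=\Big\{\frac{t}{\mathbb E_\mu f}\,f\ :\ f\in F,\ \mathbb E_\mu f\ge2t\Big\}.
$$

If $F_t$ is empty, so is the event in the theorem. Otherwise, since the scaling factors lie in $(0,1/2]$, every $g=tf/\mathbb E_\mu f$ in $F_t$ satisfies

$$
g\in F,\qquad |g|\le\frac12,\qquad \mathbb E_\mu g=t,\qquad
\mathbb E_\mu g^2\le\frac{Bt^2}{\mathbb E_\mu f}\le\frac{Bt}2 .
$$

In particular $t\le1/2$, and $H=\{t-g:g\in F_t\}$ satisfies (3.2) with $v=Bt/2$. Let $Z=\sup_{g\in F_t}\sum_{i=1}^n(t-g(X_i))$.

If $\mu_nf\le t$ and $\mathbb E_\mu f\ge2t$, then the corresponding $g$ has $\mu_ng\le t/2$. The event in the theorem is therefore contained in $\{Z\ge nt/2\}$.

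Next, $F_t$ is contained in the class appearing in (3.1). By Jensen's inequality and the exchangeability of each pair $(X_i,Y_i)$,

$$
\mathbb EZ\le\mathbb E\sup_{g\in F_t}\sum_{i=1}^n\big(g(Y_i)-g(X_i)\big)
=\mathbb E\sup_{g\in F_t}\sum_{i=1}^n\varepsilon_i\big(g(Y_i)-g(X_i)\big)\le2\cdot\frac{nt}{16}=\frac{nt}{8}.
$$

Markov's inequality and Proposition 3.3 now give

$$
Pr\Big\{Z\ge\frac{nt}2\Big\}
\le\exp\Big(nt\Big[-\frac\lambda2+\frac{B\psi}2+\frac{\lambda+2\psi}8\Big]\Big)
\le\exp\Big(nt\Big[-\frac{3\lambda}8+\frac{3B\psi}4\Big]\Big),
$$

where the second inequality uses $B\ge1$. Take $\lambda=1/(2B)$. Since $\lambda\le1/2$ and $\psi/\lambda^2$ increases with $\lambda$,

$$
\psi\le4\Big(\sqrt e-\frac32\Big)\lambda^2\le\frac23\lambda^2=\frac1{6B^2}.
$$

The last bracket is therefore at most $-\frac3{16B}+\frac1{8B}=-\frac1{16B}$. ∎
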